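\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Hist}{\mathcal{H}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ind}{\mathbf{1}_{K>1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rms}[1]{\lVert#1\rVert_{\mathrm{rms}}}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\Avg}{Avg}

\title{Federated Bandit Convex Optimization via Shared Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
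We give a short proof of the theorem of Patel, Wang, Saha, and Srebro that collaboration yields a linear speedup for high-dimensional \emph{federated adversarial linear bandits}. We compare their algorithm with a virtual run in which \emph{each machine keeps its own gradients, but all machines share the averaged noise}. The virtual run obeys the serial regret bound. The two runs meet at every communication, and in between they differ by a sum of orthogonal noise terms. The proof therefore needs neither a consensus-error lemma nor a heterogeneity assumption. It recovers the full theorem, against an adaptive adversary and the best comparator in hindsight, and shows that the heterogeneity term can be removed. The same argument sharpens their guarantees for two-point feedback.
\end{abstract}

\section{Introduction}

Suppose that $M$ machines each make $T=KR$ decisions in $\R^d$ and communicate after every $K$ steps. Machine $m$ plays $q_t^m$ at time $t$ and observes only the value there of a $G$-Lipschitz convex loss $f_t^m$. The machines want to keep their average regret small:
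\begin{equation}\label{eq:regret}
\Reg:=\frac1{MT}\,\E\Big[\sum_{t,m}f_t^m(q_t^m)-\min_{\norm{x}\le B}\sum_{t,m}f_t^m(x)\Big].
\end{equation}
The central result of \citet[Theorem 5.1]{patel2023} is that, for adaptively chosen linear losses of heterogeneity $\zeta$, their algorithm \textsc{FedPOSGD} satisfies
\begin{equation}\label{eq:target}
\Reg\preceq\frac{GB}{\sqrt{KR}}+\frac{GBd}{\sqrt{MKR}}
+\ind\Big(\frac{GB\sqrt d}{K^{1/4}\sqrt R}+\frac{\sqrt{G\zeta}\,B}{\sqrt R}\Big).
\end{equation}
For $d\succeq M\sqrt K$ the second term dominates, which is a linear speedup in $M$. They prove companion bounds for convex losses with two-point feedback.

These results reappear in \citet[Chapter 7]{patel2025}. Later work has treated other models, such as stochastically extended adversaries \citep{sahu2026} and gossip networks with finitely many actions and an oblivious adversary \citep{qiu2026}. The only proof of \eqref{eq:target} we know is the original one, which follows the average of the machines' iterates and then bounds how far each machine strays from it. We show that this distance need not be estimated.

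\paragraph{Our Contributions.}
\begin{itemize}
\item \textbf{A Short Proof for One-Point Feedback.} We derive \eqref{eq:target} from a deterministic regret inequality (Lemma~\ref{lem:run}) applied to one virtual run (Lemma~\ref{lem:noise}). Both lemmas are proved from elementary facts.
\item \textbf{No Dependence on Heterogeneity.} The proof never uses $\zeta$. It covers a range of step sizes, the largest of which gives \eqref{eq:target} without its last term (Theorem~\ref{thm:one}).
\item \textbf{One Argument for Both Oracles.} The two-point guarantees, originally proved through separate recursions, follow from the same virtual run with fewer or smaller terms (Theorems~\ref{thm:two} and~\ref{thm:smooth}).
\end{itemize}

\section{Problem Setting}

\paragraph{Notation.} Time runs over $t=0,\dots,T-1$, and $\tau(t):=K\lfloor t/K\rfloor$ is the start of the current round. We write
\[
\bar a_t:=\frac1M\sum_m a_t^m,\qquad \Avg a_t^m:=\frac1{MT}\sum_{t,m}a_t^m.
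\]
Norms are Euclidean, $\Ball(B)$ is the ball of radius $B$ about the origin, and $\preceq,\succeq$ hide numerical constants. We denote by $x^\star$ a minimizer in \eqref{eq:regret}. It is random and may depend on the entire interaction.

\paragraph{Function Classes.} All losses are convex, differentiable, and $G$-Lipschitz on $\R^d$. A \emph{linear} loss is $f_t^m(x)=\ip{\beta_t^m}{x}$ with $\norm{\beta_t^m}\le G$. A loss is \emph{$H$-smooth} if its gradient is $H$-Lipschitz.

\paragraph{Adversary Model.} At time $t$ the adversary chooses $f_t^1,\dots,f_t^M$ with full knowledge of the past. Each machine then draws a fresh, independent, uniform unit vector $u_t^m$. Let $\Hist_t$ be the history just before these draws, including the losses at time $t$, and let $\E_t:=\E[\,\cdot\mid\Hist_t]$. The next assumption defines $\zeta$. We use it only in Theorem~\ref{thm:smooth}.

\begin{assumption}[Bounded Heterogeneity]\label{ass:het}
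With $f_t:=\frac1M\sum_mf_t^m$, we have $\frac1M\sum_m\norm{\nabla f_t^m(x)-\nabla f_t(x)}^2\le\zeta^2$ for every $t$ and $x$.
\end{assumption}

\paragraph{Algorithms.} Fix $\eta>0$. The \emph{run driven by} vectors $(h_t^m)$ is the sequence
\begin{equation}\label{eq:run}
z_0^m=0,\qquad
z_{t+1}^m=\begin{cases}
\bar z_t-\eta\bar h_t&\text{if $K$ divides $t+1$,}\\
z_t^m-\eta h_t^m&\text{otherwise.}
\end{cases}
\end{equation}
In particular, whenever $K$ divides $t$, every machine holds $-\eta\sum_{s<t}\bar h_s$.

Let $W$ be $\Ball(B)$ or $\R^d$, and let $\Pi$ be the projection onto $W$. Recall that $\Pi$ is $1$-Lipschitz and that $\ip{z-\Pi z}{w-\Pi z}\le0$ for $w\in W$. In both algorithms of \citet{patel2023}, the iterates $(x_t^m)$ are the run driven by gradient estimates $(g_t^m)$.
\begin{enumerate}
\item \textbf{\textsc{FedPOSGD} (one-point feedback).} Here $W=\Ball(B)$. Machine $m$ plays $q_t^m=\Pi x_t^m+\delta u_t^m$ and uses the estimator of \citet{flaxman2005},
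\[
g_t^m=\frac d\delta f_t^m(q_t^m)\,u_t^m.
\]
\item \textbf{\textsc{FedOSGD} (two-point feedback).} Here $W=\R^d$. Machine $m$ plays both points $x_t^m\pm\delta u_t^m$, and the mean of the two losses replaces $f_t^m(q_t^m)$ in \eqref{eq:regret}. It uses the estimator of \citet{shamir2017},
\[
g_t^m=\frac d{2\delta}\big(f_t^m(x_t^m+\delta u_t^m)-f_t^m(x_t^m-\delta u_t^m)\big)u_t^m.
\]
\end{enumerate}
We parametrize the step size by $\lambda>0$ and define a threshold for this parameter:
\begin{equation}\label{eq:step}
\eta=\frac{B}{\lambda G\sqrt T},\qquad
\Lambda(\rho):=\max\Big\{1,\ \frac{\rho}{\sqrt M},\ \sqrt\rho\,(K-1)^{1/4}\Big\}.
\end{equation}

\paragraph{Outline of the paper.} Section~\ref{sec:related} compares our argument with earlier ones. Sections~\ref{sec:run} and~\ref{sec:one} contain the whole proof of \eqref{eq:target}. Section~\ref{sec:two} and the appendices concern only two-point feedback.

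\section{Related Analyses}\label{sec:related}

\paragraph{The averaged iterate.} Distributed dual averaging and local SGD are usually analyzed through $\bar x_t$ and the consensus error $x_t^m-\bar x_t$ \citep{duchi2012,stich2019,yuan2021,sahu2026}. Along these lines, \citet[Appendix B]{patel2023} expand a generalized Bregman divergence between $x^\star$ and $\bar x_t$. They absorb two cross terms into the movement of $\Pi\bar x_t$, and then adapt Lemma 8 of \citet{woodworth2020} to bound the consensus error by $O(\eta\sigma\sqrt K+\eta\zeta K)$, where $\sigma^2$ bounds the estimator's variance. The term $\eta\zeta K$ cannot be dropped from that estimate, since machines with different constant linear losses really do separate at this rate.

Our virtual iterates separate along with the real ones, so this drift cancels exactly. The optimization part of the proof also becomes deterministic, and probability enters only through means and second moments of the noise.

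\paragraph{What we borrow.} For $M=1$, Lemma~\ref{lem:run} and its conjugate potential are the classical analysis of dual averaging \citep{nesterov2009,shalev2012}. Using convexity to carry a serial guarantee through an averaging step is the idea behind iterative parameter mixing \citep{mcdonald2010}; see also \citet{kamp2014}. Handling a random comparator through the norm of the accumulated noise is standard (cf.\ \citealp{flaxman2005}). The closest couplings we know compare local SGD with a noiseless gradient descent trajectory \citep{gu2023,khaled2025}. The step we have not seen elsewhere is the choice \eqref{eq:virtual}, which keeps the gradients local and averages only the noise.

\section{Averaging Preserves the Serial Regret Bound}\label{sec:run}

We begin with an inequality for arbitrary driving vectors. Its right-hand side does not depend on how often the machines communicate.

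\begin{lemma}[Regret of a Run]\label{lem:run}
If $(z_t^m)$ is the run driven by $(h_t^m)$, then for every $w\in W$,
\[
\Avg\ip{h_t^m}{\Pi z_t^m-w}\le\frac{\norm w^2}{2\eta T}+\frac\eta2\Avg\norm{h_t^m}^2.
\]
\end{lemma}

\begin{proof}
Let $\Phi(z):=\max_{w\in W}\{\ip zw-\frac12\norm w^2\}$. This function is convex, $\Phi(0)=0$, and the maximum is attained at $p=\Pi z$. For $w\in W$ and $a\in\R^d$,
\[
\ip{z+a}{w}-\tfrac12\norm w^2
=\Phi(z)+\ip ap+\underbrace{\ip{z-p}{w-p}}_{\le\,0}
+\underbrace{\ip a{w-p}-\tfrac12\norm{w-p}^2}_{\le\,\norm a^2/2}.
\]
Hence $\Phi(z-\eta h)\le\Phi(z)-\eta\ip h{\Pi z}+\frac{\eta^2}2\norm h^2$. This bounds the change of $\frac1M\sum_m\Phi(z_t^m)$ in a local step, and averaging the iterates cannot increase that quantity, by convexity. At time $T$ every machine holds $z_T=-\eta T\Avg h_t^m$. Summing over $t$ gives
\[
-\eta T\Avg\ip{h_t^m}{w}-\tfrac12\norm w^2
\le\Phi(z_T)
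\le-\eta T\Avg\ip{h_t^m}{\Pi z_t^m}+\frac{\eta^2T}2\Avg\norm{h_t^m}^2.
\]
Rearrange and divide by $\eta T$.
\end{proof}

\textbf{Implication of Lemma~\ref{lem:run}:} Applied to the real run, the lemma charges each machine the full variance of its estimator and shows no speedup. We will apply it to a run with $M$ times less variance.

\section{Shared Noise Explains the Benefit of Collaboration}\label{sec:one}

\begin{theorem}[Federated Adversarial Linear Bandits]\label{thm:one}
For any $\lambda\ge\Lambda(d)$ and any adaptive adversary choosing linear losses, \textsc{FedPOSGD} with $\delta=B$ and step size \eqref{eq:step} satisfies $\Reg\le7\lambda GB/\sqrt T$. In particular, $\lambda=\Lambda(d)$ gives
\[
\Reg\le7\Big(\frac{GB}{\sqrt{KR}}+\frac{GBd}{\sqrt{MKR}}+\ind\frac{GB\sqrt d}{K^{1/4}\sqrt R}\Big).
\]
\end{theorem}

Only two moments of the estimator matter, so we state the argument in a form that serves both algorithms. Write
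\[
v_t^m:=\E_t\,g_t^m,\qquad \xi_t^m:=g_t^m-v_t^m.
\]
The noises $\xi_t^m$ are martingale differences in $t$ and conditionally independent across machines. Thus any two with different indices $(t,m)$ are orthogonal in $L^2$.

\begin{lemma}[Sharing the Noise]\label{lem:noise}
Suppose that $\norm{v_t^m}\le G$ and $\E_t\norm{\xi_t^m}^2\le\sigma^2$, where $\sigma=2\rho G$. If $\lambda\ge\Lambda(\rho)$, then
\[
\E\Avg\ip{v_t^m}{\Pi x_t^m-x^\star}\le\frac{7\lambda GB}{\sqrt T}.
\]
\end{lemma}

\begin{proof}
Using the vectors realized in the real run, let $(y_t^m)$ be the run driven by
\begin{equation}\label{eq:virtual}
h_t^m:=v_t^m+\bar\xi_t.
\end{equation}
Since $\bar h_t=\bar g_t$, the two runs agree at every multiple of $K$. Orthogonality gives $\E\norm{\xi_s^m-\bar\xi_s}^2\le(1-\frac1M)\sigma^2$, and therefore
\begin{equation}\label{eq:gap}
x_t^m-y_t^m=-\eta\sum_{s=\tau(t)}^{t-1}(\xi_s^m-\bar\xi_s),
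\qquad
\E\norm{x_t^m-y_t^m}^2\le\eta^2\sigma^2(K-1).
\end{equation}
Now apply $\E\Avg$ to the identity
\begin{equation}\label{eq:split}
\ip{v_t^m}{\Pi x_t^m-x^\star}
=\ip{h_t^m}{\Pi y_t^m-x^\star}
+\ip{\bar\xi_t}{x^\star-\Pi y_t^m}
+\ip{v_t^m}{\Pi x_t^m-\Pi y_t^m}.
\end{equation}
Lemma~\ref{lem:run} bounds the first term on every sample path, and $\E\norm{h_t^m}^2\le G^2+\sigma^2/M$. In the second term, $y_t^m$ is $\Hist_t$-measurable and contributes zero, which leaves at most $B\,\E\norm{\Avg\xi_t^m}\le\sigma B/\sqrt{MT}$. The third term is at most $G\norm{x_t^m-y_t^m}$, which \eqref{eq:gap} controls. Thus
\begin{equation}\label{eq:master}
\E\Avg\ip{v_t^m}{\Pi x_t^m-x^\star}
\le\frac{B^2}{2\eta T}+\frac\eta2\Big(G^2+\frac{\sigma^2}M\Big)
+\frac{\sigma B}{\sqrt{MT}}+\eta G\sigma\sqrt{K-1}.
\end{equation}
By \eqref{eq:step}, these summands are at most $\frac12$, $\frac52$, $2$, and $2$ times $\lambda GB/\sqrt T$, respectively.
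\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Dropping indices, $g=\frac dB\ip{\beta}{\Pi x+Bu}\,u$. Since $\E_tu=0$ and $\E_tuu^\top=I/d$, we have $v=\beta$ and $\E_tf(q)=\ip\beta{\Pi x}$. So $\Reg$ equals the left-hand side of \eqref{eq:master}. Also $\norm g\le2dG$, because $\norm{\Pi x}\le B$. Lemma~\ref{lem:noise} therefore applies with $\rho=d$.
\end{proof}

\textbf{Implication of Theorem~\ref{thm:one}:} The step size chosen in the proof of \citet[Appendix B]{patel2023} is \eqref{eq:step} with
\[
\lambda=\max\Big\{1,\ \frac{2d}{\sqrt M},\ \ind\sqrt{2d}\,K^{1/4},\ \ind\sqrt{\zeta K/G}\Big\}\ \ge\ \Lambda(d).
\]
Multiplying the four entries by $7GB/\sqrt{KR}$ gives the four terms of \eqref{eq:target}, up to constants. This proves their theorem for their algorithm and their step size, for all $M,K,R,d,\zeta$. The $\zeta$ term arises only because this step size is smaller than necessary. Removing it changes the order of the bound only when $d\preceq\sqrt K$, so here the main gain is the simpler proof.

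\begin{remark}[The Comparator]
The original proof treats $\ip{\bar\xi_t}{x^\star}$ as having mean zero. This is valid for a fixed comparator, but against an adaptive adversary the hindsight minimizer may depend on the noise. The third summand of \eqref{eq:master} accounts for that dependence.
\end{remark}

\begin{remark}[A Misprint in the Step Size]
The statement of Theorem 5.1 in \citet{patel2023} has $dB$ in the step size where its proof has $2d$. We follow the proof, because the printed choice cannot work for all $B$. Take $M=K=d=1$, $B=4\sqrt T$, and $\beta_t^1\equiv G$. The printed step size is then $1/(G\sqrt T)$, so $|x_t^1|\le2\sqrt T=B/2$ and $\Reg\ge GB/2$ for every $T$.
\end{remark}

\section{Sharper Rates with Two-Point Feedback}\label{sec:two}

For the two-point estimator, Lemma~\ref{lem:noise} applies with $\rho=\sqrt d$ to smoothed versions of the losses. Appendix~\ref{app:two} gives the details.

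\begin{theorem}[Lipschitz Losses]\label{thm:two}
For any $\lambda\ge\Lambda(\sqrt d)$, any $\delta>0$, and any adaptive adversary, \textsc{FedOSGD} satisfies $\Reg\le7\lambda GB/\sqrt T+2G\delta$. In particular, $\lambda=\Lambda(\sqrt d)$ and $\delta\le B/\sqrt T$ give
\[
\Reg\preceq\frac{GB}{\sqrt{KR}}+\frac{GB\sqrt d}{\sqrt{MKR}}+\ind\frac{GBd^{1/4}}{K^{1/4}\sqrt R}.
\]
\end{theorem}

\textbf{Implication of Theorem~\ref{thm:two}:} Theorem 6.1 of \citet{patel2023} is the case $\lambda=\max\{1,\sqrt{d/M},\ind\sqrt K d^{1/4}\}$ and $\delta=\ind Bd^{1/4}/\sqrt R+B\sqrt{d/(MT)}$.\footnote{Their $\delta$ is printed without the indicator. It is needed when $K=1$: for differentiable approximations of the loss $G\norm x$, the two queries force regret arbitrarily close to $G\delta$ or larger.} Our tuning divides their last term by $K^{1/4}$. A linear speedup then holds for $d\succeq KM^2$ rather than $d\succeq K^2M^2$, and the bound tends to zero as $K\to\infty$ with $R$ fixed. Their conclusion asks whether that term is tight, and whether vanishing regret in this limit requires a different algorithm. Both answers are no.

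Smoothness and small heterogeneity improve the estimate of the last term in \eqref{eq:split}; see Appendix~\ref{app:smooth}.

\begin{theorem}[Smooth Losses]\label{thm:smooth}
Suppose that the losses are also $H$-smooth and satisfy Assumption~\ref{ass:het}. With $\lambda$ as in \eqref{eq:smoothstep} and $0<\delta\le B/\sqrt T$, \textsc{FedOSGD} satisfies
\[
\Reg\preceq\frac{GB}{\sqrt{KR}}+\frac{GB\sqrt d}{\sqrt{MKR}}
+\ind\Big(\frac{\sqrt{\zeta G}\,Bd^{1/4}}{K^{1/4}\sqrt R}
+\frac{H^{1/3}B^{4/3}G^{2/3}d^{1/3}}{K^{1/3}R^{2/3}}\Big).
\]
\end{theorem}

\textbf{Implication of Theorem~\ref{thm:smooth}:} Choosing the better of our two tunings gives the bound of Theorem 6.2 in \citet{patel2023} with five of its terms deleted. Setting $H=0$ gives the bound of their Corollary 6.3 without the term $\zeta B/\sqrt R$. For these two results we use our own step size.

\section{Conclusion and Future Work}

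Periodic averaging reaches the same synchronized iterates as a run in which the noise is averaged at every step. This observation and the serial regret bound suffice to prove the benefit of collaboration under bandit feedback. We leave two questions open.
\begin{enumerate}
\item Is the cost $\eta G\sigma\sqrt{K-1}$ in \eqref{eq:master} necessary for these algorithms when $\sigma\ge G\sqrt K$? We prove no lower bounds.
\item Does the coupling extend to barrier regularizers, where the natural norm for the noise changes with the iterate?
\end{enumerate}

\appendix

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

The moment estimates below are due to \citet{shamir2017}. We derive them, with explicit constants, from two standard facts. Let $u$ and $b$ be uniform on the unit sphere and the unit ball, respectively, and put $\hat f(x):=\E_bf(x+\delta b)$.
\begin{enumerate}
\item By the divergence theorem, $\nabla\hat f(x)=\frac d\delta\E_u[f(x+\delta u)u]$ \citep{flaxman2005}.
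\item By the Poincar\'e inequality on the sphere, if $d\ge2$ and $\varphi$ is $G$-Lipschitz, then $\operatorname{Var}\varphi(u)\le G^2/(d-1)$ \citep{bakry2014}.
\end{enumerate}

\begin{proof}
Each $\hat f_t^m$ is convex and $G$-Lipschitz. The first fact and the symmetry of $u$ give $v_t^m=\nabla\hat f_t^m(x_t^m)$, so $\norm{v_t^m}\le G$.

Dropping indices, $g=d\,\varphi(u)u$, where $\varphi(u)=\big(f(x+\delta u)-f(x-\delta u)\big)/(2\delta)$ is odd and $G$-Lipschitz. For $d\ge2$, the second fact gives $\E_t\norm g^2\le d^2G^2/(d-1)\le2dG^2$. For $d=1$ we have $|g|\le G$. So Lemma~\ref{lem:noise} applies with $\rho=\sqrt d$ and $\Pi$ the identity.

Jensen's inequality and the Lipschitz property give $f\le\hat f\le f+G\delta$. Therefore
\[
f(x\pm\delta u)-f(x^\star)\le\hat f(x)-\hat f(x^\star)+2G\delta
\le\ip{\nabla\hat f(x)}{x-x^\star}+2G\delta.
\]
Averaging yields
\begin{equation}\label{eq:linearize}
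\Reg\le\E\Avg\ip{v_t^m}{x_t^m-x^\star}+2G\delta,
\end{equation}
and Lemma~\ref{lem:noise} bounds the first term.
\end{proof}

\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}
Keep the notation above, with $\sigma=2\sqrt d\,G$, and set $\varepsilon:=\eta\sigma\sqrt{K-1}$. We claim that the last summand $G\varepsilon$ in \eqref{eq:master} can be replaced by $2\zeta\varepsilon+2H\varepsilon^2$.

\paragraph{Large steps.} Suppose $\eta H(K-1)>\frac12$. Write
\[
\ip{v_t^m}{x_t^m-x^\star}=\ip{g_t^m}{x_t^m-x^\star}+\ip{\xi_t^m}{x^\star-x_t^m}.
\]
Apply Lemma~\ref{lem:run} to the real run, and treat the noise term as in \eqref{eq:split}. This gives
\[
\E\Avg\ip{v_t^m}{x_t^m-x^\star}\le\frac{B^2}{2\eta T}+\frac\eta2(G^2+\sigma^2)+\frac{\sigma B}{\sqrt{MT}}.
\]
The claim follows because $\eta\sigma^2/2\le H\varepsilon^2$.

\paragraph{Small steps.} Suppose $\eta H(K-1)\le\frac12$. For a family of random vectors $a=(a^m)$, let $\rms a^2:=\frac1M\sum_m\E\norm{a^m}^2$. Put $e_t^m:=x_t^m-y_t^m$ and $V:=\max_t\rms{v_t-\bar v_t}\le G$. By \eqref{eq:gap}, $\bar e_t=0$ and $\rms{e_t}\le\varepsilon$. So the last term of \eqref{eq:split} contributes
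\[
\E\Avg\ip{v_t^m}{e_t^m}=\E\Avg\ip{v_t^m-\bar v_t}{e_t^m}\le V\varepsilon.
\]
Since $\nabla\hat f(x)=\E_b\nabla f(x+\delta b)$, Jensen's inequality shows that smoothing preserves $H$-smoothness and Assumption~\ref{ass:het}. Moreover,
\[
x_t^m-\bar x_t=e_t^m-\eta\sum_{s=\tau(t)}^{t-1}(v_s^m-\bar v_s).
\]
As the mean minimizes the mean squared distance,
\[
\rms{v_t-\bar v_t}\le\rms{v_t-\nabla\hat f_t(\bar x_t)}
\le\zeta+H\rms{x_t-\bar x_t}
\le\zeta+H\varepsilon+\eta H(K-1)V.
\]
Maximizing over $t$ gives $V\le2\zeta+2H\varepsilon$, which proves the claim.

\paragraph{Choosing the step size.} Take
\begin{equation}\label{eq:smoothstep}
\lambda=\max\Big\{1,\ \sqrt{\frac dM},\ \sqrt{\frac\zeta G}\,\big(d(K-1)\big)^{1/4},\
\Big(\frac{HBd(K-1)}{G\sqrt T}\Big)^{1/3}\Big\}.
\end{equation}
The first three summands of \eqref{eq:master} total at most $5\lambda GB/\sqrt T$. Since $\varepsilon=2B\sqrt{d(K-1)}/(\lambda\sqrt T)$, we also have $2\zeta\varepsilon\le4\lambda GB/\sqrt T$ and $2H\varepsilon^2\le8\lambda GB/\sqrt T$. By \eqref{eq:linearize},
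\[
\Reg\le\frac{17\lambda GB}{\sqrt T}+2G\delta.
\]
Bounding the maximum in \eqref{eq:smoothstep} by the sum of its entries gives the theorem.
\end{proof}

\end{document}
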